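# Multiagent Evaluation without the Full Payoff Table

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many match-ups must be played to estimate α-Rank in two-player games with $n$ agents per player. Existing guarantees either cover all $n^2$ match-ups or assume a low-rank payoff table. We show that, for arbitrary zero-sum games, estimating the infinite-α ranking weights to a small constant additive error has query complexity $n^{3/2+o(1)}$. The upper bound rests on a structure theorem for response graphs: outside roughly $\sqrt n$ rows and columns, the state of the dynamics has limited influence on the ranking, however slowly the dynamics mix. We also show that near-linearly many match-ups give the entire single-population α-Rank distribution of any symmetric game, while general-sum games require $\Omega(n^2)$. The infinite-α results extend to noisy outcomes under a payoff-gap assumption.

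## 1 Introduction

This paper asks whether agents with intransitive interactions can be evaluated while most of their match-ups remain unplayed. α-Rank [2] handles intransitivity by ranking strategy profiles according to the stationary distribution of a Markov chain on the response graph. Rowland et al. [1] studied its estimation from simulated games. They observed that playing every agent against every other is often unrealistic, but their guarantees require samples of every profile. For the case where this is infeasible, they suggested matrix completion. Du et al. [3] later proved that $O(nr\log n)$ entries suffice for tables of rank $r$, which gives no saving at full rank.

We show that large savings are possible with no assumption on rank. For small constant additive error, the picture is as follows.

| Setting | Match-ups necessary and sufficient |
|---|---|
| Symmetric game, one population | $n$, up to logarithmic factors |
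| Zero-sum game, two populations | $n^{3/2+o(1)}$ |
| General-sum game, two populations | $\Theta(n^2)$ |

The middle row is the main result. It covers every two-player win-loss meta-game.

Our contributions are threefold. First, we prove the bounds in the table. Second, we give an adaptive algorithm attaining the exponent $3/2$, which reads a few rows and columns in full and simulates the dynamics briefly on the remainder. Third, we prove the sensitivity theorem that makes this possible.

## 2 Preliminaries

Related work is discussed in Appendix A.

**Games and queries.** The set of profiles is $S=[n]\times[n]$. In a zero-sum (or constant-sum) game, the row player maximizes a table $A$ and the column player minimizes it. A *line* is a row or a column, and is identified with the corresponding strategy. A *query* reveals the expected payoffs at one profile. A *sample* reveals one noisy outcome.

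**α-Rank.** Fix the population size $m$ and put $\kappa=1/m$. The α-Rank chain proposes a uniformly random unilateral deviation. If the deviator gains $t$, the proposal is accepted with probability
$$\phi(t)=\frac{1-e^{-\alpha t}}{1-e^{-\alpha mt}},\qquad \phi(0)=\kappa .$$
Unless stated otherwise we take $\alpha\to\infty$. Write $s\to v$ if $v\neq s$ is a unilateral deviation from $s$ that does not hurt the deviator. We then call $v$ a *reply* to $s$. Put $q(s,v)=1$ if the gain is strict, $q(s,v)=\kappa$ for a tie, and $q(s,v)=0$ otherwise.

We use the continuous-time chain $X$ with rates $q$ and generator $Q$. Equivalently, each strategy has a rate-one Poisson clock and is proposed when its clock rings. In a zero-sum game this chain has one closed class ([5]; see also Lemma B.1). Its stationary distribution $\pi$ is therefore unique, and is the limit of the finite-α rankings.

In the *single-population* model of a symmetric game with table $M$, the states are the $n$ agents and $q(i,j)=\phi(M(j,i)-M(i,j))$.

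**Notation.** We write $\mu(f)=\sum_s\mu(s)f(s)$. The constants $c,C$ and those in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $m$. Given a parameter $\vartheta>0$, the symbol $\lesssim$ hides a constant and a power of $\log n$, both depending only on $m$ and $\vartheta$. Throughout, $n$ is sufficiently large in terms of $m$ and $\vartheta$.

## 3 Sample complexity guarantees

This section states the main results. Their proofs are in Appendix C.

**Theorem 3.1 (Zero-sum games).** *For every $\vartheta>0$ there is a randomized algorithm with the following property. For every zero-sum game, every $g:S\to[0,1]$ and all $\varepsilon,\delta\in(0,1/3]$, it estimates $\pi(g)$ to within $\varepsilon$ with probability at least $1-\delta$, using at most*
$$C_{m,\vartheta}\;n^{3/2+\vartheta}\,\varepsilon^{-4}\log(1/\delta)$$
*queries. The queries do not depend on $g$.*

Replacing $\delta$ by $\delta/(n^2+2n)$ gives the weight of every profile and the marginal weight of every agent simultaneously. In particular $\max_s|\hat\pi(s)-\pi(s)|\le\varepsilon$, which is the error criterion of [1, Theorem 3.1].

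**Theorem 3.2 (Lower bounds).** *Estimating the weight of a prescribed set of profiles to within $1/20$, with probability at least $2/3$, requires in the worst case:*

1. *$\Omega(n^{3/2})$ queries in zero-sum games, even if the set is a single profile;*
2. *$\Omega(n^{7/5})$ queries in zero-sum games whose payoffs are all distinct;*
3. *$\Omega(n^2)$ queries in general-sum games.*

**Theorem 3.3 (Single population).** *For every symmetric two-player game, every $\alpha\in(0,\infty]$ and all $\varepsilon,\delta\in(0,1/3]$, $O(n\varepsilon^{-2}\log^2n\,\log(1/\delta))$ queries suffice to find $\hat\pi$ with $\|\hat\pi-\pi\|_1\le\varepsilon$ with probability at least $1-\delta$. At $\alpha=\infty$, $\Omega(n)$ queries are necessary.*

**Corollary 3.4 (Noisy outcomes).** *Let $\alpha=\infty$ and let outcomes lie in $[0,1]$. Suppose that every nonzero gain from a deviation has absolute value at least a known $\Delta\le1/16$. Then the upper bounds of Theorems 3.1 and 3.3 hold for samples, with an extra factor $O(\Delta^{-2}\log(n/\delta))$. In zero-sum games, $\Omega(n^{3/2}\Delta^{-2}\log(1/\delta))$ samples are necessary for $\varepsilon=1/20$.*

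For constant $\delta$ and small constant $\varepsilon$, the zero-sum sample complexity is thus $n^{3/2+o(1)}\Delta^{-2}$. The guarantee of [1, Theorem 3.2], which recovers the entire response graph, uses order $n^2\Delta^{-2}\log n$ samples.

## 4 Adaptive sampling-based ranking

Simulating $X$ costs $2n$ queries per unit time, and the chain can need time of order $n$ to find the profiles that carry its mass. Plain simulation therefore saves nothing. Instead, we read the lines in which the chain can linger, and compute the expected effect of entering them.

**Traps.** For $s=(i,j)$, define the ranks
$$x(s)=\#\{j':A(i,j')\le A(s)\},\qquad y(s)=\#\{i':A(i',j)\ge A(s)\}.$$
Define $x^\circ(s)$ and $y^\circ(s)$ in the same way with strict inequalities. For $r\ge1$, call $s$ an *$r$-trap* if
$$\big(x^\circ(s)<r\text{ and }y(s)\le r\big)\quad\text{or}\quad\big(y^\circ(s)<r\text{ and }x(s)\le r\big).$$
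Every $r$-trap has $x^\circ,y^\circ<r$.

**Crosses.** A *cross* $K$ is a union of lines, including at least one row and one column. The *restricted chain* on $K$, with generator $Q_K$, suppresses all jumps out of $K$. Let $x_K,y_K$ be the ranks computed within $K$.

**Lemma 4.1 (Universal majorant).** *For every cross $K$ there is a measure $\nu_K\ge1/(x_Ky_K)$ on $K$, of total mass $O(\log^2n)$ and computable from comparisons along lines, with the following property. Start the restricted chain anywhere, and observe it from its first jump until a stopping time. If the observation has expected length $t$, then the expected time it spends at $z$ is at most $(1+t)\nu_K(z)$.*

### 4.1 Algorithm: CrossRank

Let $\vartheta\le1/8$ and $n^{-1/8}\le\varepsilon\le1/2$. Put $k=\lceil\sqrt n\rceil$ and $T=n^{1/2+2\vartheta}\varepsilon^{-2}$.

**Step 1: cover the traps.** Query each profile independently with probability $p=C\log n/k$. Let $\mathsf r_i$ be the $\lceil2pk\rceil$-th smallest queried payoff in row $i$. Let $\mathsf c_j$ be the $\lceil2pk\rceil$-th largest in column $j$. Read the $8k$ rows with largest $\mathsf r_i$ and the $8k$ columns with smallest $\mathsf c_j$. Call this cross $K_1$.

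**Step 2: enlarge the cross.** Read every line $\ell$ with $\nu_{K_1}(\ell)>1/k$, and add these lines to $K_1$ to form $K$. Define
$$B=S\setminus K,\qquad P=\{u\in K:\nu_K(u)\le1/k\},\qquad \lambda=n^{-3}\mathbf 1_K+\frac{\mathbf 1_P}{100T}.$$
Below, a *killed* chain is one that is terminated at the state-dependent rate $\lambda$.

**Step 3: estimate exit rates.** For each unread line $\ell$, compute the largest expected time $\gamma_\ell$ that the killed restricted chain spends in $\ell$, over all starting points. Independently for each such line, query each profile of $\ell\cap B$ with probability
$$p_\ell=\min\{1,\;C\gamma_\ell\,\varepsilon^{-2}\log^3n\}.$$
A profile $u\in K$ lies on at most one unread line $\ell$. Estimate its exit rate $d(u)=\sum_{s\in B}q(u,s)$ by $\hat d(u)=p_\ell^{-1}\sum q(u,s)$, summed over the profiles drawn for $\ell$. If there is no such line, then $\hat d(u)=d(u)=0$.

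**Step 4: simulate.** Solve $(\lambda+\hat d-Q_K)\hat V_g=g$ on $K$, and put
$$\hat R_g(s)=g(s)+\sum_{u\in K}q(s,u)\hat V_g(u)\quad(s\in B),\qquad \hat Y_g(t)=\int_0^t(\mathbf 1_B\hat R_g)(X_{t'})\,dt'.$$
Simulate the killed chain on $S$ from any $s^*\in B$. Stop at the first time $\rho$ at which it is killed or $\hat Y_1=T$. Return $\hat Y_g(\rho)/T$.

The next two theorems give correctness and cost. They are proved in Appendix D, along with Lemma 4.1.

**Theorem 4.2.** *For each $g:S\to[0,1]$, the output of CrossRank is within $5\varepsilon$ of $\pi(g)$ with probability at least $0.9$.*

**Theorem 4.3.** *With probability at least $0.9$, CrossRank makes $\lesssim n^{3/2+2\vartheta}\varepsilon^{-4}$ queries.*

## 5 Ranking uncertainty propagation

It remains to explain why so short a simulation suffices. Let $h$ solve the Poisson equation $-Qh=g-\pi(g)$. For any other generator $Q'$ with stationary distribution $\pi'$,
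$$\pi'(g)-\pi(g)=\pi'\big((Q'-Q)h\big).$$
Thus differences of $h$ measure how errors in the response graph pass into the ranking. The next theorem confines large differences to a few lines.

**Theorem 5.1.** *Let $\vartheta>0$. In a zero-sum game, suppose that $|Qh|\le1$. Then one of the functions $e=h-\min h$ and $e=\max h-h$ satisfies*
$$e(i,j)\le\theta+a_i+a_j\qquad\text{for all }(i,j)\in S,$$
*where $\theta\lesssim n^{1/2+\vartheta}$, and the $a_\ell\ge0$ are weights on the $2n$ lines with $\sum_\ell a_\ell\lesssim n$.*

In outline, let $b$ be the number of lines needed to cover the profiles where $e$ is nearly zero. We show that $\max e\lesssim b$, which suffices when $b\le\sqrt n$. For larger $b$, we construct weights of total about $b$ for which $\theta$ is about $n/b$. The proof is in Appendix E.

## 6 Conclusions

This paper showed that, in symmetric and in zero-sum two-player games, α-Rank can be estimated from a vanishing fraction of the payoff table. The optimal exponents are $1$ and $3/2$. The guarantees are additive, so they order only those weights that differ by more than $2\varepsilon$. They are also asymptotic, and CrossRank has not been tuned for practical use. For zero-sum games, three questions remain: the optimal dependence on $\varepsilon$, the complexity at finite α, and the exponent without ties, which we place between $7/5$ and $3/2$.

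# Appendices

## A Related work

The closest results are those of Rowland et al. [1] and Du et al. [3], described above. Rashid et al. [4] choose match-ups by Bayesian information gain and prove regret bounds. We know of no earlier subquadratic guarantee for α-Rank on arbitrary zero-sum or symmetric tables.

Other solution concepts for zero-sum games have different complexities. Approximate Nash equilibria need only near-linearly many queries [7]. A strict saddlepoint can be found with $O(n)$ queries, while a non-strict one needs $\Omega(n^2)$ [6]. Generic sampling estimators of stationary probabilities have costs that grow with the mixing time [8].

Several ingredients have precedents. Uniqueness of the sink component in zero-sum games is due to Biggar and Shames [5], and Lemma B.1(a) is a form of the underlying $2\times2$ observation. The sampled thresholds in Step 1 resemble the pivots of [6]. Combining forward simulation with a backward computation follows bidirectional PageRank estimation [9]. Martingales built from the Poisson equation are standard in simulation [10]. On a tournament, single-population infinite-α α-Rank is the stationary distribution behind the classical Markov solution [11].

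## B Response graphs: additional background

We use two facts repeatedly. Each line, and each profile, is entered at rate at most one. Also, by Dynkin's formula, $Q\psi\le\Phi$ implies $\mathbb E\psi(X_\sigma)\le\mathbb E\psi(X_0)+\Phi\,\mathbb E\sigma$ for integrable stopping times $\sigma$. Every statement about rows has a counterpart for columns, obtained by passing to $-A^\top$.

Let $\operatorname{cov}(W)$ be the least number of lines covering $W$. Call a set *scattered* if no two of its profiles share a line. Any maximal scattered subset of $W$ has at least $\operatorname{cov}(W)/2$ elements.

For $s=(i,j)$ and $z=(i',j')$, let $\mathcal N(s,z)$ consist of $s$ and those of $(i',j)$ and $(i,j')$ that are replies to $s$. Write $s\Rightarrow_rz$ if $s$ and $z$ share no line and $s\to v\to z$, where either $v=(i',j)$ with $y(v)\le r$, or $v=(i,j')$ with $x(v)\le r$.

**Lemma B.1.**

*(a) If $\mathcal N(s,z)\cap\mathcal N(z,s)=\emptyset$, then $s$ and $z$ share no line, and one reaches the other in two steps, the first being strict. If this path starts at an $r$-trap, it witnesses $\Rightarrow_r$.*

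*(b) A scattered set contains at most $8r$ $r$-traps.*

*(c) Let $s,z$ be $r$-traps on no common line. If neither strategy of $s$ is a strictly improving deviation at $z$, then $s\Rightarrow_rz$.*

*Proof.* (a) If the profiles coincide or share a line, the two sets meet. Otherwise assume $A(s)\le A(z)$ and let $v=(i',j)$. If $A(s)\le A(v)\le A(z)$, then $v$ lies in both sets. If $A(v)>A(z)$, then $s\to v\to z$ and $y(v)\le y^\circ(s)$. If $A(v)<A(s)$, then $z\to v\to s$ and $x(v)\le x^\circ(z)$.

(b) Take $p$ scattered traps of the first type. For each pair with $A(s)\le A(z)$, the entry $(i',j)$ is counted by $y(s)-1$ or by $x^\circ(z)$. Hence $\binom p2\le(2r-1)p$, so $p\le4r$. The second type is symmetric.

(c) We have $A(i',j)\ge A(z)\ge A(i,j')$, so $z$ is a reply to both intermediate profiles. If $A(s)<A(i',j)$ or $A(s)>A(i,j')$, conclude as in (a). Otherwise all four payoffs are equal. Then $y(i',j)=y(s)$ and $x(i,j')=x(s)$, and one of these is at most $r$. ∎

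Call a measure *$w$-diffuse* if it gives mass at most $w$ to each line and at most $w^2$ to each profile. A *window of length $w$* is an independent exponential time $\zeta$ of mean $w$. If $X_0\sim\mu$, write $\bar\mu$ for the law of $X_\zeta$. The expected occupation measure before $\zeta$ is $w\bar\mu$.

**Lemma B.2.**

*(a) During one stay in a line, the expected time spent outside the $r$-traps is $O(1/r)$. Consequently the profiles of a line $\ell$ that are not $r$-traps have $\bar\mu$-mass $O((\mu(\ell)+w)/(rw))$.*

*(b) We have $\bar\mu(\ell)\le\mu(\ell)+w$. If $\mu$ is $w'$-diffuse with $w'\ge w$, then $\bar\mu$ is $3w'$-diffuse.*

*(c) If $\operatorname{cov}(W)\ge b>0$, there are an initial law on $W$ and a stopping time $\sigma$ of mean $O(1/b)$ such that the law of $X_\sigma$ is $O(1/b)$-diffuse.*

*Proof.* (a) Consider a row. A non-trap has $x^\circ\ge r$ or $y>r$. In the first case the chain jumps at rate at least $r$ to the $\lceil r\rceil$ lowest entries, after which $x^\circ<r$ for the rest of the stay. In the second case it leaves the row at rate at least $\kappa r/2$. The expected number of stays begun before $\zeta$ is at most $\mu(\ell)+w$.

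(b) Count entries into a line. Counting entries into a profile $z$ with lines $\ell,\ell'$ gives $\bar\mu(z)\le\mu(z)+w(\bar\mu(\ell)+\bar\mu(\ell'))$.

(c) If $b<32$, take $\sigma=0$. Otherwise, by Lemma B.1(b), $W$ contains at least $b/4$ scattered profiles that are not $(b/32)$-traps. Each has jump rate $\Omega(b)$. Start uniformly on them and stop at the first jump. Each line contains at most one starting point, and each profile is a reply to at most two. ∎

**Lemma B.3 (Two steps).** *Let $G$ be covered by $r\ge1$ lines, and let $\tau$ be the exit time from $G$. Let $\zeta$ be an independent exponential time of rate at most $r$, possibly zero. Let $z\notin G$ have row $\ell$ and $x^\circ(z)<r$. Define*
$$\mathcal A_z=\{s\notin\ell:\ s\to v\text{ for some }v\in\ell\text{ with }y(v)\le r,\ A(v)\ge A(z)\}.$$
*Then the expected time spent in $\mathcal A_z$ before $\tau\wedge\zeta$ is at most*
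$$O(r)\,\mathbb P(\tau<\zeta,\ X_\tau=z)+O(1)\,\mathbb P\big(\tau<\zeta,\ \{X_{\tau-},X_\tau\}\cap\ell\ne\emptyset\big).$$

*Proof.* Stop the chain at $\tau\wedge\zeta$. An *attempt* begins whenever it jumps from $\mathcal A_z$ to the corresponding $v$. This happens at rate at least $\kappa$ on $\mathcal A_z$. For this attempt, call the following clocks *special*: $\zeta$, the lines covering $G$, the rows counted by $y(v)$, and the columns counted by $x^\circ(z)$. Their total rate is at most $4r$. The attempt ends at the next special ring or at $\tau$.

During an attempt, the chain stays in $\ell$ at payoffs at least $A(z)$. Indeed, non-special columns preserve this property, and non-special rows are rejected at $v$. Elsewhere in $\ell$ the chain occupies a non-special column, so accepting a non-special row takes it out of $G$.

Attempts are therefore disjoint in time, and during them the chain jumps to $z$ at rate at least $\kappa$. Their expected total length is at most $\kappa^{-1}\mathbb P(\tau<\zeta,X_\tau=z)$. The expected number ended by a special ring is at most $4r$ times this length. There is at most one other attempt. It ends at $\tau<\zeta$, with $X_{\tau-}$ or $X_\tau$ in $\ell$. ∎

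## C Proofs of results from Section 3

### C.1 Proof of Theorem 3.1

We may assume $\vartheta\le1/8$. If $\varepsilon/5<n^{-1/8}$, read the whole table. Otherwise run CrossRank with parameters $\vartheta/3$ and $\varepsilon/5$, aborting if it exceeds the bound of Theorem 4.3. A run succeeds with probability at least $0.8$. Return the median of $O(\log(1/\delta))$ runs. ∎

### C.2 Proof of Theorem 3.2

In each part we give a base game and $N$ variants. Each variant differs from the base game at one profile, a different one for each variant. A correct estimate distinguishes the base game from every variant. On the base game, the algorithm must therefore query each of these $N$ profiles with probability at least $1/3$.

**Part 1.** Split the columns into a set $J_0$ of size $b=\lfloor c\sqrt n\rfloor$, one column $j^*$, and the remainder $J_1$. The base game is:

| | $J_0$ | $j^*$ | $j\in J_1$ |
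|---|---|---|---|
| row $1$ | $0$ | $1$ | $1$ |
| row $2$ | $-1$ | $-3$ | $2(-1)^{j}$ |
| row $i\ge3$ | $-1$ | $-4$ | $2(-1)^{i+j}$ |

The set $H=\{1\}\times J_0$ is closed, so $z=(2,j^*)$ has weight zero. A variant raises one entry $u=(i_0,j_0)$, with $i_0\ge3$ and $j_0\in J_0$, from $-1$ to $1$. There are $(n-2)b$ variants. We show that $\pi(z)\ge1/8$ in each.

Row 1 is left at rate at least $n/3$ from $\{1\}\times J_1$, and $(1,j^*)$ is left at rate at least $\kappa n/2$. Hence row 1 has mass $O(1/n)$ outside $H$. The set of entries equal to $-1$ is entered at rate at most $b$ and left at rate at least $n/3$, so it has mass $O(b/n)$. The stationary flow into $H$ is therefore $O(b/n)$.

The flow out of $H$ is $\pi(1,j_0)$. Balance at $(1,j_0)$ gives $(\kappa b+1)\pi(1,j_0)\ge\kappa\pi(H)$. Thus $\pi(H)=O(b^2/n)$. For small $c$, row 1 has mass at most $1/4$.

Let $\Gamma$ be the set of entries equal to $-4$. It is left at rate $2$, and is entered at rate $1$ from the rest of rows $3,\dots,n$. So $\pi(\Gamma)=\pi(\text{rows}\ge3)/3$. Balance at $z$ now gives
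$$2\pi(z)=\pi(\Gamma)+\pi(\text{row }2)\ge\tfrac13\cdot\tfrac34=\tfrac14 .$$

**Part 2.** Take a set $I_0$ of $a=\lfloor cn^{1/5}\rfloor$ rows and a set $J_0$ of $a^2$ columns. Assign $a$ of these columns to each row of $I_0$. On $H=I_0\times J_0$, give each row payoff $0$ in its own columns and $1/2$ in the others. Put $1$ in the rest of the rows $I_0$, put $-1$ in the rest of the columns $J_0$, and put $2(-1)^{i+j}$ elsewhere. Perturb all entries slightly to remove ties. Then $H$ is closed, so $\pi(H)=1$.

A variant raises one of the $a^2(n-a)$ entries near $-1$, in some column $j_0$, to a new value near $1$. As in Part 1, the rows $I_0$ have mass $O(a/n)$ outside $H$, and the entries near $-1$ have mass $O(a^2/n)$. The flow into $H$ is thus $O(a^3/n)$.

Let $o_i$ and $f_i$ be the masses of the own and the other entries of row $i$ in $H$. Each own entry is left at rate at most $2a$, so it has mass at least $f_i/(2a)$. The set of other entries is also left at rate at most $2a$, so $2af_i\ge\sum_{i'\ne i}o_{i'}$. These inequalities give $o_i\ge f_i/2$ and $\sum_{i'\ne i}o_{i'}\ge o_i/8$. Hence every own entry has mass $\Omega(\pi(H)/a^2)$.

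Column $j_0$ contains an own entry, from which $H$ is left at rate one. It follows that $\pi(H)=O(a^5/n)$, which is at most $1/2$ for small $c$.

**Part 3.** In the base game all payoffs are zero, so $\pi$ is uniform. A variant pays both players $1$ at one profile in the first $\lfloor n/2\rfloor$ rows. That profile is the only closed class. The weight of these rows rises from at most $1/2$ to $1$. ∎

### C.3 Proof of Theorem 3.3

Assume $\varepsilon\ge1/n$, since otherwise we can read the table. Include self-loops $q(j,j)=\kappa$, and let $D_j=\sum_iq(j,i)$. Since $\phi\ge\kappa$ on $[0,\infty)$, we have $q(i,j)+q(j,i)\ge\kappa$. This has two consequences.

First, two independent copies of the chain meet at rate at least $\kappa$. The law at time $t$ is therefore within $e^{-\kappa t}$ of $\pi$ in total variation. Second, any $p$ of the numbers $D_j$ sum to at least $\kappa p^2/2$. Hence $\sum_j1/D_j=O(\log n)$.

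Run $N=\lceil C\varepsilon^{-2}\log n\rceil$ independent copies for time $\kappa^{-1}\log(20N)$. With probability at least $0.95$, their endpoints $Z_1,\dots,Z_N$ agree with independent draws from $\pi$ under a coupling. We may thus analyze exact draws. Query every agent against these endpoints, and put $F_j=N^{-1}\sum_lq(Z_l,j)$. By stationarity, $F_j$ has mean $\pi(j)D_j$ and variance at most $\pi(j)D_j/N$.

For each $j$, test uniformly random challengers $i$, accepting with probability $q(j,i)$, until $R=\lceil C\varepsilon^{-2}\rceil$ have been accepted. If this takes $W_j$ tests, then $W_j/(Rn)$ has mean $1/D_j$ and relative standard deviation at most $R^{-1/2}$. For $\hat\pi(j)=F_jW_j/(Rn)$, Cauchy–Schwarz gives
$$\mathbb E\|\hat\pi-\pi\|_1\le\sum_j\sqrt{\frac{\pi(j)}{ND_j}}+R^{-1/2}\le\Big(\frac1N\sum_j\frac1{D_j}\Big)^{1/2}+R^{-1/2}\le\frac{\varepsilon}{60}.$$
The expected number of queries is $O(nN\log N+nR\log n)$. By Markov's inequality, a run that is aborted at a constant multiple of this cost has error at most $\varepsilon/3$ with probability at least $3/4$. Repeat $O(\log(1/\delta))$ times, and return an output within $2\varepsilon/3$ of more than half of the outputs.

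For the lower bound, compare the all-ties game with the $n$ games in which one agent beats all the others. A query involves only two agents. ∎

### C.4 Proof of Corollary 3.4

Replace each query by $O(\Delta^{-2}\log(n/\delta))$ samples. By Hoeffding's inequality, with probability at least $1-\delta/2$ every estimate is within $\Delta/8$. The sign of every gain, including ties, is then decided correctly. The only other use of payoff values is the choice of lines in Step 1, and Lemma D.1 tolerates this error.

For the lower bound, use Bernoulli outcomes with means $1/2+\Delta A$, for the games $A$ of Part 1. A variant differs from the base game at one profile $u$, where the Kullback–Leibler divergence is $O(\Delta^2)$. By [12, Lemma 1], this divergence times the expected number of samples of $u$ in the base game is at least $\mathrm{kl}(1-\delta,\delta)=\Omega(\log(1/\delta))$. Sum over $u$. ∎

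## D Proofs of results from Section 4

### D.1 Proof of Lemma 4.1

In this proof all lines and ranks are taken within $K$. For a row $i$ and a power of two $\bar x$, let $L_{i,\bar x}$ consist of the $\bar x$ lowest entries of the row, with ties broken by index. Put
$$E_{i,\bar x}=\frac1{\bar x}\sum_{v\in L_{i,\bar x}}\min\{y(v),\bar x\}\in[1,\bar x].$$
For $z$ in row $i$ with $\bar x\le x(z)<2\bar x$, let
$$\nu^{\rm row}(z)=\frac1{E_{i,\bar x}\,(x(z)+y(z))}.$$
Define $\nu^{\rm col}$ symmetrically, and let $\nu_K=C(\nu^{\rm row}+\nu^{\rm col})$ with $C\ge1$. Then $\nu_K\ge1/(xy)$.

**Occupation.** Let $o$ be the expected occupation measure of the observation, and let $\mu$ and $\mu'$ be its initial and final laws. Let $U(z)$ be the $o$-mass of the entries in the row of $z$ with payoff at least $A(z)$. Let $U'(z)$ be its column counterpart. Count a proposal of a current strategy as a tied move from a profile to itself. Balancing arrivals and departures at $v$ gives
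$$\kappa U(v)\le(x(v)+y(v))\,o(v)+\mu'(v),\qquad \kappa(x(v)+y(v))\,o(v)\le U(v)+U'(v)+\mu(v).$$

Fix $z$ as above. Every $v\in L_{i,\bar x}$ has $U(v)\ge U(z)$ and $x(v)<2\bar x$. Multiply the first inequality by $y(v)/(x(v)+y(v))$, which is at least $\min\{y(v),\bar x\}/(3\bar x)$. Summing over $v\in L_{i,\bar x}$ gives
$$\tfrac\kappa3\,U(z)E_{i,\bar x}\le1+\sum_vy(v)o(v)=O(1+t).$$
The last bound holds because the row is left from $v$ at rate at least $\kappa(y(v)-1)$, and is left at most $1+t$ times in expectation. The same argument bounds $U'(z)$.

Finally, a first jump along the row lands at $z$ with probability $O(1/x(z))=O(1/E_{i,\bar x})$, and similarly for the column. The second inequality now yields $o(z)\le(1+t)\nu_K(z)$.

**Total mass.** The rows of $K$ fall into at most two classes, each forming a rectangular table. It suffices to bound the mass of $\nu^{\rm row}$ on one class.

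Suppose $p$ profiles of the class have $x\le\bar x$ and $y\le\bar y$. At least $p^2/2$ ordered pairs $(s,z)$ of them satisfy $A(s)\le A(z)$. For such a pair, the entry $v$ in the row of $z$ and the column of $s$ has $A(v)\ge A(s)$ or $A(v)\le A(z)$. In the first case, $z$ lies in one of at most $\bar y$ rows determined by $s$, each containing at most $\bar x$ of the $p$ profiles. The second case is symmetric. Hence $p\le4\bar x\bar y$.

Dyadic summation gives $\sum1/(xy)=O(\log^2n)$. This handles all terms with $E_{i,\bar x}\ge\bar x/4$.

Now fix $\bar x$ and take any $p\le\bar x$ rows of the class. Consider two of them, $i$ and $i'$, where the largest payoff in $L_{i,\bar x}$ is at most the largest in $L_{i',\bar x}$. For each $(i,j)\in L_{i,\bar x}$, either $(i',j)\in L_{i',\bar x}$ or $A(i',j)\ge A(i,j)$. In both cases one of the two rows is counted by the $y$-rank of a listed entry of the other. So each pair of rows contributes at least $\bar x$ to these ranks.

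Ranks among the $p$ rows do not exceed $\bar x$, so the average of $E_{i,\bar x}$ over these rows is at least $p/2$. Hence the $p$-th smallest $E_{i,\bar x}$ in the class is at least $\min\{p,\bar x\}/2$. The rows with $E_{i,\bar x}<\bar x/4$ therefore have $\sum_i1/E_{i,\bar x}=O(\log n)$. Row $i$ contributes at most $2/E_{i,\bar x}$ at scale $\bar x$, and there are $O(\log n)$ scales. ∎

Two consequences are used below. The cross $K$ of Step 2 has $\lesssim k$ lines. Also, in any cross, a profile with $\nu_K(u)<1$ has $x_K+y_K\ge3$, so its mean holding time in the restricted chain is
$$O\big(1/(x_K(u)+y_K(u))\big).\tag{1}$$

### D.2 Proof of Theorem 4.2

We first establish four preliminary results. Define $V_g,R_g,Y_g$ as in Step 4, with $d$ in place of $\hat d$. Thus $V_g(u)$ is the expected integral of $g$, starting from $u$, until the chain is killed or enters $B$.

**Lemma D.1.** *With probability $1-O(1/n)$, $K_1$ contains every $k$-trap. Under the assumption of Corollary 3.4, this remains true if the lines are chosen using values of $\mathsf r_i,\mathsf c_j$ with error at most $\Delta/8$.*

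*Proof.* By Chernoff's bound, with probability $1-O(1/n)$ each threshold has position in $(k,4k]$ in its sorted line. A $k$-trap $(i,j)$ then satisfies $\mathsf c_j\le A(i,j)\le\mathsf r_i$, with at least one inequality strict.

If this trap lay outside $K_1$, we would have $\mathsf c_{j'}<\mathsf r_{i'}$ for every chosen row $i'$ and column $j'$. This also holds with errors $\Delta/8$, because then $\mathsf r_i-\mathsf c_j\ge\Delta$. Each of the $64k^2$ entries $(i',j')$ would be strictly below $\mathsf r_{i'}$ or strictly above $\mathsf c_{j'}$. But each of the $16k$ chosen lines accounts for fewer than $4k$ such entries. ∎

**Lemma D.2.** *With probability $1-O(1/n)$, $|\hat V_g-V_g|\le\varepsilon V_1$ on $K$ for all $g:S\to[0,1]$.*

*Proof.* Start the killed restricted chain at $u$. Let $\Pi_u$ be the integral over $t\ge0$ of the law of its path up to time $t$, on the event of survival. This measure has mass at most $n^3$. The Feynman–Kac formula gives
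$$V_g(u)=\int g(\omega_{\rm end})\,e^{-\Xi(\omega)}\,\Pi_u(d\omega),\qquad \Xi(\omega)=\int d(\omega_t)\,dt .$$
The same formula holds for $\hat V_g$, with $\hat\Xi$ defined from $\hat d$.

By the Markov property, the time spent in $\ell$ exceeds $2j\gamma_\ell$ with probability at most $2^{-j}$. So, outside a set of $\Pi_u$-mass $n^{-10}$, a path spends time $O(\gamma_\ell\log n)$ in every unread line $\ell$.

Fix such a path. Then $\hat\Xi$ is a sum of independent nonnegative terms, and its mean is $\Xi$. Its nonconstant terms are at most $c\varepsilon^2/\log^2n$, where $c$ is small if the constant in Step 3 is large. By Bernstein's inequality, the following holds with probability at least $1-n^{-20}$: if $\Xi\le20\log n$ then $|\hat\Xi-\Xi|\le\varepsilon/4$, and otherwise $\hat\Xi\ge\Xi/2$. In both cases
$$|e^{-\hat\Xi}-e^{-\Xi}|\le\tfrac\varepsilon2e^{-\Xi}+n^{-10}.$$

By Fubini's theorem and Markov's inequality, with probability at least $1-n^{-5}$ the paths on which this event fails have $\Pi_u$-mass at most $n^{-10}$ for every $u$. Thus $|\hat V_g-V_g|\le\varepsilon V_1/2+O(n^{-7})$. Finally, $V_1\ge1/(3n)$. ∎

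From now on, condition on outcomes of Steps 1–3 for which both lemmas hold. Then $|\hat Y_g-Y_g|\le\varepsilon Y_1$ for $g:S\to[0,1]$, so $Y_1(\rho)\le2T$. The time $\rho$ is integrable, because $\hat R_1\ge1$ on $B$ and $\lambda\ge n^{-3}$ on $K$. Every excursion into $K$ begun before $\rho$ ends by $\rho$. The compensation formula for jumps into $K$ therefore gives, for every function $f$,
$$\mathbb E\int_0^\rho f(X_t)\,dt=\mathbb EY_f(\rho).\tag{2}$$
In particular $\mathbb E\rho\le2T$, and the run is killed with probability at most $1/40$.

Let $\bar g=g-\pi(g)$, and let $h$ solve $-Qh=\bar g$ with $h(s^*)=0$. A solution exists because there is one closed class. Take $e,\theta,a$ from Theorem 5.1. Note that $\max e\lesssim n$.

**Lemma D.3.** *There is a number $\Theta$ with $\max\{\theta,\sqrt n\}\le\Theta\lesssim n^{1/2+\vartheta}$ such that $e\le\Theta$ on $B$.*

*Proof.* Start at $s=(i,j)\in B$. We claim that the first stay in column $j$ has mean length $O(1/k)$. By Lemmas D.1 and B.2(a), the part of this stay outside $K_1$ has mean length $O(1/k)$. Hence each of the $8k$ profiles $z$ of $K_1$ in this column is entered from outside $K_1$ at most $O(1/k)$ times in expectation.

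Write $\nu=\nu_{K_1}$, so that column $j$ has mass $\nu(j)\le1/k$. By (1), the mean holding time at $z$ is $O(k\nu(z))$, since $y_{K_1}(z)\le8k$. By Lemma 4.1, applied to truncated stopping times, the mean stay $t_z$ of the restricted chain in this column satisfies
$$t_z\le O(k\nu(z))+(1+t_z)\nu(j)$$
and is finite. So $t_z=O(k\nu(z)+\nu(j))$. Summing $O(1/k)\,t_z$ over $z$ gives $O(\nu(j))$, which proves the claim.

The same bound holds for row $i$. Hence the first time $\sigma$ by which both players have moved has mean $O(1/k)$. Each line contains $X_\sigma$ with probability at most $\mathbb E\sigma$. Therefore
$$e(s)\le\mathbb Ee(X_\sigma)+\mathbb E\sigma\le\theta+\Big(1+\sum_\ell a_\ell\Big)\mathbb E\sigma\lesssim n^{1/2+\vartheta}.\qquad∎$$

**Lemma D.4.** $\ \mathbb E\int_0^\rho(e\mathbf 1_P)(X_t)\,dt\lesssim T\Theta$.

*Proof.* View the run as the unkilled chain stopped at $\rho$. By dyadic summation, it suffices to show for each $H\ge2\Theta$ that the expected time in $P\cap\{e\ge H\}$ is $\lesssim T\sqrt n/H$.

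Let $G=\{e>\Theta\}$, which is contained in $K$. An *episode* starts when $e\ge H$ and ends on exit from $G$. We have $|Qe|\le1$, $e\ge0$ and $e(s^*)\le\Theta\le T$. The upcrossing inequality therefore bounds the expected number of episodes begun before $\rho$ by $O(T/H)$.

Choose $s_0$ with $e(s_0)=0$, and let $Z$ be the set of profiles reachable from $s_0$ in at most two steps. From $Qe\le1$ we get
$$\sum_{v:\,s_0\to v}e(v)\le1/\kappa,\qquad \kappa\sum_{z:\,v\to z}e(z)\le1+2n\,e(v).$$
So $s_0$ and its replies lie outside $G$, and $\sum_{z\in Z}e(z)=O(n)$. We bound the time spent at three kinds of profile in $P\cap\{e\ge H\}$.

*Profiles in $Z$.* There are $O(n/H)$ of these, each with $\nu_K\le1/k$. During an episode the chain agrees with the restricted chain. Applying Lemma 4.1 and (1) to each episode bounds the time by $O(T/H)+O(Tn/(Hk))$.

*Profiles that are not $k$-traps.* The set $\{e\ge H\}$ is covered by the lines with $a_\ell\ge H/4$, of which there are $\lesssim n/H$. By Lemma B.2(a), each line contributes $O(T/k)$.

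*$k$-traps $u\notin Z$.* Apply Lemma B.1(a) to $u$ and $s_0$. Either $u$ has a reply outside $G$, or $u\Rightarrow_ks_0$. Profiles of the first sort take expected time at most $1/\kappa$ per episode. Those of the second sort lie in $\mathcal A_z$, where $z\notin G$ is a lowest entry in the row of $s_0$, or in the column counterpart of this set. Apply Lemma B.3 with $\zeta=\infty$ and with $r$ the number of lines of $K$. It bounds their time by $O(r)\lesssim k$ per episode. ∎

*Proof of Theorem 4.2.* By Lemma D.3, $|h|\le\Theta$ on $B$ and $|h|\le e+\Theta$ everywhere. Equation (2) and Lemma D.4 give
$$\mathbb EY_{\lambda|h|}(\rho)\lesssim\Theta.\tag{3}$$

Define $\tilde h=h$ on $B$, and set $\tilde h=0$ after killing. For $u\in K$, let $\tilde h(u)$ be the expected value of $\tilde h$ when the killed chain leaves $K$. Then $|\tilde h|\le\Theta$, and $(Q-\lambda)\tilde h=0$ on $K$.

Put $g'=\bar g+\lambda h$. The function $h-\tilde h$ vanishes on $B$ and satisfies $(\lambda-Q)(h-\tilde h)=g'$ on $K$. Hence it equals $V_{g'}$ on $K$, and so $Q\tilde h=-R_{g'}$ on $B$. It follows that
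$$\mathcal M_t=\tilde h(X_t)+Y_{g'}(t)$$
is a martingale starting at zero. Computing its quadratic variation by Dynkin's formula for $\tilde h^2$, and using (2) and (3), we obtain
$$\mathbb E\mathcal M_\rho^2=\mathbb E\tilde h(X_\rho)^2+2\,\mathbb E\int_0^\rho(\mathbf 1_B\tilde hR_{g'})(X_t)\,dt\le\Theta^2+2\Theta\,\mathbb EY_{|g'|}(\rho)\lesssim\Theta T .$$
With (3), this gives $\mathbb E|Y_{\bar g}(\rho)|\lesssim\sqrt{\Theta T}\lesssim n^{-\vartheta/2}\varepsilon T$. So $|Y_{\bar g}(\rho)|\le\varepsilon T$ with probability $1-o(1)$.

If in addition the run is not killed, then $\hat Y_1(\rho)=T$ and
$$|\hat Y_g(\rho)-\pi(g)T|\le|Y_{\bar g}(\rho)|+2\varepsilon Y_1(\rho)\le5\varepsilon T.\qquad∎$$

### D.3 Proof of Theorem 4.3

Steps 1 and 2 use $\lesssim nk$ queries in expectation. Step 4 uses one query per ring, so $O(nT)$ in expectation on the event of Lemma D.2.

For Step 3, note that $\lesssim k$ lines meet $K\setminus P$. Let $\ell$ be any other unread line, and let $\mathcal G(z,\ell)$ be the expected time that the killed restricted chain started at $z$ spends in $\ell$. Split a trajectory into its first holding time, a window of length one, and the remainder. By Lemma 4.1, both the occupation measure of the window and the law at its end are at most $2\nu_K$. With (1), this gives
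$$\gamma_\ell\le\max_{u\in\ell\cap K}\frac{C}{x_K(u)+y_K(u)}+2\nu_K(\ell)+2\sum_z\nu_K(z)\,\mathcal G(z,\ell).$$

Now sum over these lines. The first terms total $\lesssim k$, because $1/(x_K+y_K)$ sums to $O(\log n)$ along each line of $K$. The second terms total $\lesssim1$. The third terms total $\lesssim T$, because the killed chain spends expected time at most $100T$ in $P$.

Step 3 therefore uses at most $n\sum_\ell p_\ell\lesssim nT\varepsilon^{-2}$ queries in expectation. Markov's inequality completes the proof. ∎

## E Proof of Theorem 5.1

Put $\eta=(\log n)^{-15}$. For $U>0$, call a pair $(\psi,\mu)$ *$(w,U,r)$-confined* if:

- $\psi\ge0$, and $\mu$ is a $w$-diffuse probability measure;
- $Q\psi\le\Phi$ for some $\Phi\ge0$ with $\mu(\psi)+\Phi w\le U$;
- $G=\{\psi<U/\eta\}$ is covered by $\eta r$ lines, and $r\ge1/(\eta w)$.

Start the chain from $\mu$, let $\tau$ be the exit time from $G$, and let $\zeta$ be a window of length $w$. Dynkin's formula gives $\mathbb E\psi(X_{\tau\wedge\zeta})\le U$. Together with Lemma B.2(a), this yields
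$$\mathbb P(\tau<\zeta)\le\eta,\qquad\bar\mu(\{r\text{-traps in }G\})\ge1-O(\eta).\tag{4}$$

**Lemma E.1 (Attraction).** *Let $(\psi,\mu)$ be $(w,U,r)$-confined. Let $\xi$ be a $3w$-diffuse measure of mass at most one, supported on $r$-traps with $\psi\ge H\ge U/\eta$. Then*
$$(\bar\mu\otimes\xi)\{(s,z):s\Rightarrow_rz\}=O(\eta+rwU/H).$$

*Proof.* The expected occupation measure before $\tau\wedge\zeta$ differs from $w\bar\mu$ by mass at most $w\eta$. If $s\Rightarrow_rz$, then $s$ lies in $\mathcal A_z$ or its column counterpart. Integrate Lemma B.3 against $\xi$. The first term contributes $O(rw^2)\,\mathbb P(\tau<\zeta,\psi(X_\tau)\ge H)=O(rw^2U/H)$. The second contributes $O(w)\,\mathbb P(\tau<\zeta)=O(w\eta)$. Divide by $w$. ∎

**Lemma E.2 (Collision).** *If $(\psi,\mu)$ and $(\psi',\mu')$ are both $(w,U,r)$-confined, then $\min(\psi+\psi')=O(rwU)$.*

*Proof.* Write $2H=\min(\psi+\psi')$. If $H<U/\eta$ we are done, since $1/\eta\le rw$. Otherwise the sets $G$ and $G'$ are disjoint, $\psi\ge H$ on $G'$, and $\psi'\ge H$ on $G$.

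Draw $s\sim\bar\mu$ and $z\sim\bar\mu'$ independently. Let $\beta(s)$ count the replies to $s$ outside $G$. The chain exits $G$ at rate at least $\kappa\beta$, so $\mathbb E[\beta(X_\zeta);\zeta<\tau]\le\eta/(\kappa w)$. Given $s\in G$, the probability that $\mathcal N(s,z)\not\subseteq G$ is at most $3w\beta(s)$.

Hence, by (4) and symmetry, with probability $1-O(\eta)$ both profiles are $r$-traps, $\mathcal N(s,z)\subseteq G$, and $\mathcal N(z,s)\subseteq G'$. On this event Lemma B.1(a) gives $s\Rightarrow_rz$ or $z\Rightarrow_rs$. By symmetry, assume that the event and the first alternative occur together with probability at least $1/3$. Apply Lemma E.1 with $\xi$ the restriction of $\bar\mu'$ to the $r$-traps in $G'$. This gives $1/3=O(\eta+rwU/H)$. ∎

*Proof of Theorem 5.1.* The proof has four steps.

**Step 1: choosing a scale.** Put $t_p=(2/\eta)^{p+1}$. Of the two candidates for $e$, choose the one for which $\operatorname{cov}\{e<t_0\}$ is larger. Let $b_p=\operatorname{cov}\{e<t_p\}$. Each candidate, paired with a point mass at one of its zeros, is $(1,1,b_0/\eta)$-confined. The two candidates sum to $\max e$, so Lemma E.2 gives
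$$\max e\lesssim b_0\le n .$$
If $b_0\le\sqrt n$, take $\theta=\max e$ and $a=0$.

Otherwise choose $p\le1/\vartheta$ with $b_{p+1}\le n^\vartheta b_p$. Write $b=b_p\ge\sqrt n$ and $b'=b_{p+1}\le n$, and note that $t_{p+1}\lesssim1$. Lemma B.2(c) gives a $(C/b)$-diffuse probability measure $\mu_0$ with $\mu_0(e)\le t_p+1$, where $C\ge1$. Thus
$$(e,\mu_0)\text{ is }(w,2t_p,b'/\eta)\text{-confined for every }w\in[C/b,1].\tag{5}$$

**Step 2: constructing the weights.** Let $\theta_0\ge0$ be least such that $\operatorname{cov}\{e>\theta_0\}\le\eta b$. Then $\operatorname{cov}\{e\ge\theta_0\}>\eta b$. Put $f=(e-\theta_0)_+$.

Consider pairs $(H,w)$ with $H>0$ for which $\{f\ge H\}$ supports a $w$-diffuse probability measure. Every such pair has $w\ge1/(\eta b)$. Let $N$ be the maximum of $1$ and of $H/w$ over these pairs.

If a $w$-diffuse probability measure $\mu$ is conditioned on a set of mass $t$, it becomes $(w/t)$-diffuse. Hence $\mu\{f\ge H\}\le Nw/H$. Integrating over $H$, and using $w\ge1/n$ and $\max e\lesssim n$, gives $\mu(f)=O(Nw\log n)$.

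Apply this to the measure that Lemma B.2(c) produces from $W=\{f\ge H\}$. Since $Qe\ge-1$, that measure has $\mu(f)\ge H-O(1/\operatorname{cov}W)$. We conclude that
$$\operatorname{cov}\{f\ge H\}=O(N\log n/H).\tag{6}$$

For $H=1,2,4,\dots$, add weight $2H$ to each line in a smallest cover of $\{f\ge H\}$. The resulting weights satisfy
$$f(i,j)\le1+a_i+a_j,\qquad\sum_\ell a_\ell\le LN,\qquad L=C\log^2n .\tag{7}$$

**Step 3: $N\lesssim b'$.** Assume $N>1$. Then $N=H/w$, witnessed by a measure $\mu$, with $w\le1$. If $H<8t_{p+1}$, then $N\le H\eta b\lesssim b'$. So assume $H\ge8t_{p+1}$. We first find many traps on which $e$ is large, and then apply Lemma E.1 to them.

Call a line *heavy* if $a_\ell>2LH$. By (7) there are at most $1/(2w)$ heavy lines, and they carry at most half of $\mu$. Condition $\mu$ on avoiding them, to obtain a $2w$-diffuse measure $\mu_1$. Run the chain from $\mu_1$ for a window of length $w_1=w/(8L)$. Then
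$$\bar\mu_1(e-\theta_0)\ge H-w_1\ge7H/8 .$$
Let $W=\{f\ge H/4\}$. By (7),
$$e(s)-\theta_0\le H/4+4LH\,\mathbf 1_W(s)+\sum_{\text{heavy }\ell\ni s}a_\ell .$$
Each heavy line has $\bar\mu_1$-mass at most $w_1$, so the last sum has mean at most $w_1LN=H/8$. It follows that $\bar\mu_1(W)\ge1/(8L)$.

By (6), $W$ is covered by $O(L/w)$ lines. By Lemma B.2(a), the profiles of $W$ that are not $r_1$-traps have $\bar\mu_1$-mass $O(L^2/(wr_1))$. For $r_1=CL^3/w$ with $C$ large, the $r_1$-traps in $W$ therefore have mass at least $1/(16L)$.

Put $w_2=1/(24r_1)$. Restrict $\bar\mu_1$ to these traps and multiply it by $(w_2/6w)^2$. Since $\bar\mu_1$ is $6w$-diffuse, the result is a $w_2$-diffuse measure $\xi$ of mass $\Omega(L^{-7})$.

Because $w\ge1/(\eta b)$, statement (5) applies with window length $w_2$. Moreover $r_1\le r:=b'/\eta$. Fix $z$ in the support of $\xi$. Its own lines and its strictly improving deviations make up at most $4r_1$ lines. Their total $\bar\mu_0$-mass is at most $8r_1w_2=1/3$. By (4) and Lemma B.1(c), we get $\bar\mu_0\{s:s\Rightarrow_rz\}\ge1/2$.

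On the support of $\xi$ we have $e\ge H/4\ge t_{p+1}$. Lemma E.1 now gives
$$L^{-7}=O\big(\eta+rw_2t_p/H\big).$$
Since $\eta=o(L^{-7})$, we obtain $N=H/w\le H/w_2\lesssim b'$. In particular $\sum_\ell a_\ell\lesssim b'\le n$.

**Step 4: bounding $\theta_0$.** Define
$$\psi(i,j)=\theta_0+1+a_i+a_j-e(i,j),$$
which is nonnegative by (7). Each line is entered at rate at most one, so $Q\psi\le1+\sum_\ell a_\ell\lesssim b'$.

Apply Lemma B.2(c) to $\{e\ge\theta_0\}$. For $w=C/(\eta b)$, it gives a $w$-diffuse probability measure $\mu$ with $\mu(e)\ge\theta_0-1$. Hence
$$\mu(\psi)\le2+w\sum_\ell a_\ell\lesssim b'/b .$$

Every set is covered by $n$ lines. So both $(\psi,\mu)$ and $(e,\mu_0)$ are $(w,U,n/\eta)$-confined for some $U\lesssim b'/b$. Since $\psi+e\ge\theta_0$, Lemma E.2 gives
$$\theta_0\lesssim\frac{nb'}{b^2}\le\frac{n^{1+\vartheta}}b\le n^{1/2+\vartheta}.$$
Taking $\theta=\theta_0+1$ in (7) completes the proof. ∎
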